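\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{procedure}{Procedure}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Every Plateau Is a Barrier:\\ Lattice Lower Bounds for General Single-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Gaussian single-index model, optimizing out the link leaves a population loss that depends only on the angle to the hidden direction. This \emph{projected loss} is monotone for every link, but it can have plateaus. We prove that they stop every polynomial-time algorithm, assuming subexponential hardness of Learning with Errors. If the loss falls by less than about $1/n$ while the angle shrinks by a polylogarithmic factor, then no efficient learner with $n$ samples can cross that range of angles, or predict better than the height of the plateau. The link is arbitrary, subject to H\"older continuity and to a bound on the signal-to-noise ratio. Earlier lattice reductions covered only periodic or purpose-built links. After the initial search phase, a coarse-to-fine gradient method matches the lower bound up to a factor $\widetilde O(d)$. The same reduction shows that, for single-index and multi-index models with weak signal, the statistical query and low-degree threshold correctly decides whether a quasi-polynomial algorithm exists.
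\end{abstract}

\tableofcontents

\section{Introduction}

A loss landscape is normally evidence about one algorithm. A flat region slows gradient descent, but another method may have no need to pass through it. To learn something about the problem itself, one would like to know when a flat region obstructs \emph{all} efficient algorithms.

We study this question for single-index models, where the label depends on $x\sim\sN(0,I_d)$ only through $\ip{\theta^*,x}$. Bietti, Bruna, Sanford and Song~\cite{BBSS} analyzed a shallow network that learns the direction $\theta^*$ and the link $f$ together. Their analysis rests on the projected loss, obtained by fitting the best link for each candidate direction. If $\alpha_j$ are the Hermite coefficients of $f$ and $\delta$ is the sine of the angle to $\theta^*$, its unregularized form is
\[
\bar L_f(\delta)=\sum_{j\ge1}\alpha_j^2\big(1-(1-\delta^2)^j\big).
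\]
This function increases with $\delta$, so the landscape is benign, and gradient flow succeeds once the sample is large enough. How large depends on the link. The loss may be nearly constant over a long range of angles, near the equator or anywhere between the equator and the pole.

Existing lower bounds do not say whether this cost can be avoided. Those that apply to general links concern restricted algorithms: online SGD~\cite{BGJ}, statistical queries (SQ) and low-degree polynomials~\cite{DPLB}. Such bounds can be misleading, since lattice reduction beats them on some noiseless problems~\cite{SZB,ZSWB}. The lattice-based lower bounds, which do apply to all efficient algorithms, need a link built to mirror the periodic structure of the lattice problem.

Our main result is a reduction from Learning with Errors (LWE) that works for a general link. It involves a parameter $K$, which is polylogarithmic in $n$ if LWE is subexponentially hard, and an arbitrarily small power of $n$ if LWE is polynomially hard. It has three consequences.
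\begin{itemize}
\item \emph{Plateaus are barriers} (Theorem~\ref{thm:plateau}). Suppose that the projected loss falls by at most $1/(n\log^3n)$ between the angles $\Delta$ and $\Delta/K$. Then no efficient learner reaches error $\Delta/4$, even if it knows the link and starts at angle $\Delta$. No efficient learner, proper or improper, improves on the risk at angle $\Delta$ by a constant factor, unless that risk is already below $1/n$.
\item \emph{A formula for the sample complexity} (Corollary~\ref{cor:formula}). After the initial search phase, the number of samples that efficient algorithms need is the reciprocal of the smallest value of $\delta\bar L'(\delta)$ along the way, up to a factor $\widetilde O(dK^2)$. In contrast, exhaustive search only needs the loss at the target angle to be large.
\item \emph{The low-degree prediction is correct at quasi-polynomial resolution} (Corollary~\ref{cor:dichotomy}). This holds for all models with weak signal and a fixed number of indices.
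\end{itemize}

The idea of the reduction is short. An LWE sample reveals the hidden projection modulo a period, and we are free to choose that period. We therefore know a comb of candidate values, exactly one of which is correct. We generate the label by adding up the high-frequency part of the link over all teeth of the comb. The correct tooth contributes the desired signal. The other teeth move when the period changes, so their contributions average to almost zero when the period is random. What remains is the low-frequency part of the link, and on a plateau its dependence on the hidden projection is statistically invisible.

The results have two limits. First, the variation of the link at the scale of the plateau must be smaller than the noise by a factor of about $K$. For binary labels and a fixed H\"older link this is automatic at small angles, but near the equator it is a real restriction. Second, the reduction only addresses plateaus that span a factor $K$ in angle. In particular, we do not prove the conjectured $d^{k/2}$ lower bound for a fixed link of generative exponent $k$.

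\section{Related Work}

\paragraph{Single-index and multi-index models.}
The information exponent governs the guarantees of~\cite{DH,BGJ,BBSS}. Allowing transformations of the label leads to the generative exponent, with matching algorithms and SQ and low-degree lower bounds~\cite{DPLB}, and to its multi-index versions~\cite{DLB,DIKR}. Recent work studies whether gradient methods attain these thresholds~\cite{CWLYW,KJWSM}, and how the thresholds of message passing behave at high noise~\cite{DKLM}. The computational lower bounds in this literature are for restricted classes of algorithms.

\paragraph{Hardness from lattices.}
Continuous LWE~\cite{BRST} gives hardness for periodic neurons with small noise~\cite{SZB}. Related reductions treat agnostic learning of halfspaces and ReLUs~\cite{Tie,DKR}. In these works the law of the label is chosen by the reduction, whereas here it is prescribed in advance. We use the lift from uniform to Gaussian inputs of Gupte, Vafa and Vaikuntanathan~\cite{GVV}. Combs of varying spacing appear in the hard instances for Massart noise of~\cite{NT,DKMR}, and random sampling times are a classical remedy for aliasing~\cite{SS}. The new step is to use a random period to synthesize an arbitrary high-frequency function.

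\paragraph{Landscapes and universality.}
The Franz--Parisi criterion relates functions of the overlap to low-degree lower bounds~\cite{BEHSWZ}. Reductions that cover a general family of distributions are known for submatrix detection, starting from planted clique~\cite{BBH}. Theorem~\ref{thm:plateau} pursues both aims, starting from an assumption supported by worst-case hardness.

\paragraph{Coarse-to-fine optimization.}
Our algorithm is a form of graduated optimization~\cite{BZ}. Decreasing Ornstein--Uhlenbeck smoothing was used for monotone links in~\cite{ZWDD}. We include the analysis for general links to show that the lower bound is nearly attained.

\section{Preliminaries}

All objects may depend on the sample size $n$, and $d\le n^{O(1)}$. A quantity is \emph{negligible} if it is $n^{-\omega(1)}$. We write $\gamma_d$ for the standard Gaussian measure and its density, and $Z$ for a standard Gaussian vector. An algorithm is \emph{efficient} if it is a randomized circuit of size $n^{O(1)}$.

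\paragraph{Channels.}
The input is $x\sim\gamma_d$. Given $x$, the label has law
\[
\big(1+g(\ip{\theta^*,x},y)\big)\,\nu(dy),\qquad \int g(z,y)\,\nu(dy)=0,
\]
where $\nu$ is a probability measure and $\|\theta^*\|=1$. We call $g$ the \emph{channel}, and $f(z)=\EE[y\mid\ip{\theta^*,x}=z]$ the \emph{link}.

\begin{assumption}[Regularity]\label{ass:reg}
We have $|g|\le1/2$ and $|g(z,y)-g(z',y)|\le n^C\|z-z'\|^{1/C}$ for a constant $C\ge 1$. The measure $\nu$ can be sampled efficiently, and $g$ can be evaluated efficiently to any inverse-polynomial accuracy.
\end{assumption}

This assumption is in force throughout. In the following two cases its last sentence is automatic, because a circuit can store a table of values of $f$.
\begin{itemize}
\item \emph{Binary labels.} Here $\nu$ is uniform on $\{\pm1\}$ and $g(z,y)=yf(z)$, with $|f|\le1/2$.
\item \emph{Gaussian noise.} For $y=f(z)+Z$, take $\nu=\gamma_1$ and $g=e^{yf-f^2/2}-1$. On the set $\{|y|>\log n\}$, replace $g(z,\cdot)$ by its $\nu$-average. This changes the channel negligibly in $L^2$. The result satisfies $|g|\le 1/2$ if $\|f\|_\infty\le c/\log n$, and its increments in $z$ are at most $O(\log n)$ times those of $f$.
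\end{itemize}

We describe algorithms in exact arithmetic. Every label density that we sample from is bounded, and is a sum of polynomially many Gaussian integrals of fixed dimension, up to negligible tails. Quadrature and rounding therefore affect each simulated sample by at most $n^{-10}$ in total variation.

\paragraph{Hermite decomposition.}
Let $h_j$ be the orthonormal Hermite polynomials. Write $g(z,y)=\sum_j\alpha_j(y)h_j(z)$ and $\lambda_j^2=\int\alpha_j^2\,d\nu$, so that $\sum_j\lambda_j^2\le1$. The Ornstein--Uhlenbeck operator
\[
U_\tau g(v)=\EE\, g\big(e^{-\tau}v+\sqrt{1-e^{-2\tau}}\,Z\big)
\]
multiplies the component of degree $j$ by $e^{-j\tau}$.

\begin{definition}[Projected loss and slope]
Let $\theta$ be a unit vector whose angle with $\theta^*$ has sine $\delta$. We refer to $\delta$ simply as the angle. The \emph{projected loss} is
\[
\bar L(\delta)=\min_{g'}\ \EE\big\|g(\ip{\theta^*,x},\cdot)-g'(\ip{\theta,x},\cdot)\big\|_{L^2(\nu)}^2=\sum_{j\ge1}\lambda_j^2\big(1-(1-\delta^2)^j\big).
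\]
With $I(\rho)=\sum_{j\ge1}j\lambda_j^2\rho^{j-1}$, its \emph{slope} is $S(\delta)=\frac\delta2\bar L'(\delta)=\delta^2I(1-\delta^2)\le1$.
\end{definition}

For binary labels, $\bar L$ is the loss $\bar L_f$ of~\cite{BBSS}. For Gaussian noise, $\bar L=\sum_{m\ge1}\bar L_{f^m}/m!$ up to a negligible term. The powers of $f$ account for nonlinear transformations of the label.

\paragraph{Learning with Errors.}
Fix a dimension $D=D(n)$ with $\log^2n\le D\le n$. An LWE sample with secret $\bs\in\{\pm1\}^D$ is a pair $(a,\ip{a,\bs}+e\bmod q)$. Here $a$ is uniform in $\ZZ_q^D$, and $e$ is a discrete Gaussian with standard deviation $D$.

\begin{assumption}[$\mathrm{LWE}(D)$]\label{ass:lwe}
For every sufficiently large constant $C$ and a prime $q=\Theta(n^C)$, the following holds. Every efficient algorithm has advantage $o(1)$ in distinguishing polynomially many LWE samples, with a common uniform secret, from uniform elements of $\ZZ_q^D\times\ZZ_q$.
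\end{assumption}

LWE with such secrets is as hard as standard LWE in dimension $\Omega(D/\log q)$~\cite{BLPRS,Mic}, which is supported by a quantum reduction from worst-case lattice problems~\cite{Reg}. Polynomial hardness of LWE with polynomial moduli thus gives $\mathrm{LWE}(n^\eta)$ for every $\eta\in(0,1)$. Subexponential hardness with subexponential moduli gives $\mathrm{LWE}(\log^An)$ for some constant $A$, and we call the latter statement \emph{subexponential LWE}. The proofs use only Assumption~\ref{ass:lwe}. Throughout, we set
\[
K=\sqrt D\,\log^5n .
\]

\section{Simulating a General Link from LWE Samples}\label{sec:sim}

We first work in a model with a fixed number $r$ of hidden directions and an observed side variable $u$. The side variable will later represent what the learner already knows about $\theta^*$.

\subsection{Indistinguishability}

Let $u$ be efficiently samplable and independent of $x\sim\gamma_d$. Let $g(u,v,y)$ satisfy Assumption~\ref{ass:reg} in $v\in\RR^r$, uniformly in $u$, and put $\bar g(u,y)=\EE\, g(u,Z,y)$. For $W\in\RR^{d\times r}$ with orthonormal columns, let $\mathsf P_W$ be the law of $(u,x,y)$ when $y$ has $\nu$-density $1+g(u,W^\top x,y)$. Let $\mathsf P_0$ be the law when that density is $1+\bar g(u,y)$.

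Norms of channels are $L^2$ norms, with $u$, $v\sim\gamma_r$ and $y\sim\nu$ independent. The operator $U_\tau$ acts on $v$ only, and $\lambda_j$ is the norm of the component of degree $j$ in $v$. Define $t$ by $e^{-2t}=1-K^{-2}$, and define the \emph{low-degree energy}
\[
\sE=\|U_tg-\bar g\|^2=\sum_{j\ge1}(1-K^{-2})^j\lambda_j^2 .
\]
We require the dependence on $v$ to be weak:
\begin{equation}\label{eq:weak}
|g(u,v,y)-g(u,v',y)|\le K^{-r}\qquad\text{whenever }\|v\|,\|v'\|\le5\log n .
\end{equation}

\begin{theorem}[Low-degree energy is necessary]\label{thm:lift}
Assume $\mathrm{LWE}(D)$, $d\ge rD$ and~\eqref{eq:weak}. If $\sE\le1/(n\log^3n)$, then every efficient test has advantage $o(1)$ in distinguishing $\mathsf P_0^{\otimes n}$ from $\mathsf P_W^{\otimes n}$ with $W$ uniformly random.
\end{theorem}

For example, take binary labels and any link with $|f|\le1/(2K)$ and information exponent $s$. Then $\sE\le e^{-s/K^2}$, so the theorem applies as soon as $s\ge2K^2\log n$.

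\subsection{Removing the low frequencies}

We use the parameters
\[
\ell=\lceil\log^2n\rceil,\qquad p=\frac1{\sqrt{D\ell}},\qquad \varsigma=\frac p{\sqrt\ell}.
\]
The comb will have mean period $p$, with fluctuations of size $\varsigma$. The high-frequency part of $g$ is defined by a central finite difference:
\[
g^\sharp=\sum_{j=-\ell}^{\ell}c_j\,U_{j^2t}\,g,\qquad c_j=(-1)^j\binom{2\ell}{\ell+j}\Big/\binom{2\ell}{\ell}.
\]

\begin{lemma}[High-pass filter]\label{lem:filter}
Assume~\eqref{eq:weak}. For large $n$, uniformly in $u$ and $y$:
\begin{enumerate}
\item[(i)] $|g^\sharp|\le\sqrt\ell$ everywhere, and $|g^\sharp(u,v,y)|\le3\sqrt\ell K^{-r}$ for $\|v\|\le3\sqrt\ell$;
\item[(ii)] $\|g-\bar g-g^\sharp\|^2\le4\ell\sE$;
\item[(iii)] $\EE\,g^\sharp(u,\mu+\omega Z,y)$ is negligible, uniformly over $\|\mu\|\le9\sqrt\ell$ and $\varsigma/2\le\omega\le1$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:filter}. Part (iii) is a pointwise bound. This matters because a false tooth in the Gaussian tail affects labels of typical inputs, so a bound in $L^2(\gamma_r)$ would not suffice.

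\subsection{The random comb}

Define the smooth cutoff $\chi(v)=\Pr(\|v+Z\|\le2\sqrt\ell)$. For an invertible $r\times r$ matrix $P$, define the comb sum
\[
\Gamma_P(u,v,y)=\sum_{j\in\ZZ^r}\chi(v+Pj)\,g^\sharp(u,v+Pj,y).
\]

\begin{procedure}[Simulating one sample]\label{proc:sim}
The input consists of $r$ elements of $\ZZ_q^D\times\ZZ_q$.
\begin{enumerate}
\item Add an independent uniform variable in $[0,1)$ to every entry, and divide by $q$. Group the entries by coordinate, which gives $A_1,\dots,A_D,b\in[0,1)^r$.
\item Draw $P=pI_r+\varsigma G$, where $G$ has independent standard Gaussian entries, conditioned on $\|P-pI_r\|_{\rm op}\le p/2$.
\item For $i\le D$, draw $x_i$ from the coset $\sqrt D\,P(A_i+\ZZ^r)$ with probability proportional to $\gamma_r(x_i)$. Let $x\in\RR^d$ consist of $x_1,\dots,x_D$ and $d-rD$ fresh Gaussian coordinates.
\item Draw $u$, and draw $y$ with $\nu$-density $1+\bar g(u,y)+\Gamma_P(u,Pb,y)$. Output $(u,x,y)$.
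\end{enumerate}
\end{procedure}

The matrix $P$ is drawn afresh for every sample and is then discarded. For a secret $\bs$, define $W_\bs$ by $W_\bs^\top x=D^{-1/2}\sum_i\bs_ix_i$. Its columns are orthonormal. Let $\widetilde{\mathsf P}_\bs$ be the law $\mathsf P_{W_\bs}$ with $g$ replaced by $\tilde g=\bar g+\chi g^\sharp$.

\begin{proposition}[Correctness of the simulation]\label{prop:sim}
Assume~\eqref{eq:weak}, and let $q$ be a sufficiently large power of $n$. For large $n$, Procedure~\ref{proc:sim} is well defined and efficient, and:
\begin{enumerate}
\item[(i)] on uniform input, its output is within $n^{-5}$ of $\mathsf P_0$ in total variation;
\item[(ii)] on LWE input with secret $\bs$, its output is within $n^{-5}$ of $\widetilde{\mathsf P}_\bs$;
\item[(iii)] $|\tilde g|\le2/3$ and $\|g-\tilde g\|^2\le5\ell\sE+n^{-5}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:sim}.

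\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, and using $1+\tilde g\ge1/3$, we get
\begin{equation}\label{eq:kl}
\mathrm{KL}\big(\mathsf P_{W_\bs}^{\otimes n}\,\big\|\,\widetilde{\mathsf P}_\bs^{\otimes n}\big)\le3n\|g-\tilde g\|^2=O(1/\log n).
\end{equation}
Run Procedure~\ref{proc:sim} $n$ times, and apply one Haar-random orthogonal matrix to all the inputs $x$. On uniform input, the result is within $o(1)$ of $\mathsf P_0^{\otimes n}$. On LWE input, Pinsker's inequality shows that it is within $o(1)$ of $\mathsf P_W^{\otimes n}$ with $W$ uniform. A successful test would therefore violate Assumption~\ref{ass:lwe}.
\end{proof}

\section{Plateaus of the Population Landscape}\label{sec:plateau}

We return to single-index models. We give the learner the channel, and also a warm start $\theta_0$ with $\ip{\theta_0,\theta^*}=\sqrt{1-\Delta^2}$. The pair $(\theta_0,\theta^*)$ is uniformly random subject to this constraint. The case $\Delta=1$ covers learning from scratch.

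\begin{definition}[Weak signal]
The channel is \emph{weak at angle $\Delta$} if $|g(z,y)-g(z',y)|\le1/K$ whenever $|z-z'|\le10\Delta\log n$.
\end{definition}

A channel with $|g|\le1/(2K)$ is weak at every angle. With binary labels, a fixed $\beta$-H\"older link is weak at every angle below $cK^{-1/\beta}/\log n$.

\begin{theorem}[Plateaus are barriers]\label{thm:plateau}
Assume $\mathrm{LWE}(D)$ and $d>D$. Let the channel be weak at angle $\Delta\in(0,1]$, and suppose that
\begin{equation}\label{eq:plateau}
\bar L(\Delta)-\bar L(\Delta/K)\le\frac1{n\log^3n}.
\end{equation}
Consider an efficient learner that receives $\theta_0$ and $n$ samples. For large $n$:
\begin{enumerate}
\item (recovery) If it outputs two vectors, then the probability that one of them is within $\Delta/4$ of $\theta^*$ is less than $1/4$.
\item (prediction) Suppose that $\int y^2d\nu\le1$ and $\bar L_f(\Delta)\ge1/n$, and fix $c<1$. If the learner outputs an efficiently computable $\hat F:\RR^d\to\RR$, then the probability that
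\[
\big\|\hat F-f(\ip{\theta^*,\cdot})\big\|_{\gamma_d}^2\le c\,\bar L_f(\Delta)
\]
is less than $1/4$.
\end{enumerate}
\end{theorem}

Allowing two outputs covers recovery up to sign. The bound in the second part is sharp, since the predictor $\EE[y\mid\ip{\theta_0,x}]$ has excess risk $\bar L_f(\Delta)$ and uses no data.

\begin{proof}
Write $x=(u,x')\in\RR\times\RR^{d-1}$, and let $e_0$ be the first coordinate vector. We apply Section~\ref{sec:sim} in dimension $d-1$, with $r=1$, to
\[
g_\Delta(u,v,y)=g\big(\sqrt{1-\Delta^2}\,u+\Delta v,\ y\big).
\]
Condition~\eqref{eq:weak} holds because $g$ is weak at angle $\Delta$. The law $\mathsf P_{W_\bs}$ is the single-index model with direction $\theta_\bs=\sqrt{1-\Delta^2}\,e_0+\Delta W_\bs$.

Put $\delta=\Delta\sqrt{1-e^{-2t}}=\Delta/K$. Then $U_tg_\Delta(u,v,y)=\EE\, g(z+\delta Z,y)$, where
\[
z=\sqrt{1-\Delta^2}\,u+\Delta e^{-t}v\sim\sN(0,1-\delta^2).
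\]
Hence $\|U_tg_\Delta\|^2=\sum_{j\ge0}\lambda_j^2(1-\delta^2)^j$, with the coefficients $\lambda_j$ of the original channel. Similarly, $\|\bar g_\Delta\|^2=\sum_{j\ge0}\lambda_j^2(1-\Delta^2)^j$. By orthogonality, the low-degree energy of $g_\Delta$ is
\[
\sE=\bar L(\Delta)-\bar L(\Delta/K).
\]
Thus~\eqref{eq:plateau} implies~\eqref{eq:kl}.

A \emph{run} consists of simulating $n$ samples, drawing a Haar-random orthogonal matrix $Q$, and giving the learner $\theta_0=Qe_0$ and the samples $(Qx_i,y_i)$. We then rotate its output back by $Q^\top$. On LWE input, for every secret, the learner's input is within $o(1)$ of a true instance with $\theta^*=Q\theta_\bs$.

\emph{Recovery.} Suppose that the learner succeeds with probability at least $1/4$. Make two independent runs on the same source. Project the outputs onto $e_0^\perp$ and divide by $\Delta$. Accept if some output of the first run and some output of the second both have norm at least $3/4$ and are within $1/2$ of each other.

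On LWE input, a successful run yields a vector within $1/4$ of the unit vector $W_\bs$. So we accept with probability at least $1/16-o(1)$.

On uniform input, we may replace the samples by samples from $\mathsf P_0$, at a cost of $o(1)$. This law is invariant under every orthogonal map $O$ that fixes $e_0$. Replacing $(Q,x_i)$ by $(QO^\top,Ox_i)$ leaves the learner's input unchanged and multiplies the final output by $O$. The directions of nonzero projected outputs from the two runs are therefore independent and uniform. Acceptance requires two such directions to have inner product at least $7/9$, which has probability $O(1/d)$. This contradicts Assumption~\ref{ass:lwe}.

\emph{Prediction.} Make one run, and clip $\hat F$ to $[-2,2]$, which cannot increase its risk. Let $\bar F(u)=\int y\,(1+\bar g_\Delta)\,d\nu$. Using $n^3$ further simulated samples, estimate
\[
T=\EE\big[(y-\bar F(u))(\hat F(x)-\bar F(u))\big].
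\]
By Proposition~\ref{prop:sim}, we may take these samples to come from $\mathsf P_0$ or $\widetilde{\mathsf P}_\bs$, at a cost of $n^{-2}$. The summands have bounded variance, so the estimate has error $o(1/n)$ with probability $1-o(1)$.

Under $\mathsf P_0$ we have $T=0$. Under $\widetilde{\mathsf P}_\bs$, the regression function is $F-\zeta$, where $F=f(\ip{\theta_\bs,\cdot})$. By Cauchy--Schwarz and Proposition~\ref{prop:sim}(iii), $\|\zeta\|^2=o(1/n)$. Put $H=\|F-\bar F\|^2=\bar L_f(\Delta)\ge1/n$. If $\|\hat F-F\|^2\le cH$, then
\[
T=\ip{F-\bar F-\zeta,\ \hat F-\bar F}\ge(1-\sqrt c)H-2\sqrt H\,\|\zeta\|\ge\frac{1-\sqrt c}{2n}.
\]
Accepting when the estimate exceeds half of this value gives a distinguisher with advantage $1/4-o(1)$.
\end{proof}

\section{Sample Complexity of Efficient Learning}\label{sec:alg}

We now show that a gradient method makes progress wherever the slope is not too small. For $\rho=\sqrt{1-\delta^2}$, the minimizer in the definition of $\bar L(\delta)$ is the smoothed channel $\EE\, g(\rho z+\delta Z,y)$. Its derivative in $z$, divided by $\rho$, is
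\[
\psi_\delta(z,y)=\delta^{-1}\EE\big[Z\,g(\rho z+\delta Z,y)\big]=\sum_{j\ge1}\sqrt j\,\rho^{j-1}\alpha_j(y)h_{j-1}(z).
\]
Let $\Pi_\theta$ be the projection onto $\theta^\perp$.

\begin{procedure}[Coarse-to-fine descent]\label{proc:gd}
The input is a unit vector $\theta$ and angles $\epsilon\le\delta_0\le1/2$. For $\delta=\delta_0,\delta_0/2,\dots$, as long as $\delta\ge\epsilon$, draw a fresh batch of $n'$ samples and set
\[
G=\frac1{n'}\sum_{i=1}^{n'}\psi_\delta(\ip{\theta,x_i},y_i)\,\Pi_\theta x_i,\qquad \theta\leftarrow\frac{\theta+G/I(\rho)}{\|\theta+G/I(\rho)\|}.
\]
\end{procedure}

The procedure uses the channel, as the learner in Theorem~\ref{thm:plateau} may. Its cost is set by the flattest point on its path:
\[
N(\epsilon)=\max_{\epsilon\le\delta\le\delta_0}\frac1{S(\delta)}.
\]

\begin{theorem}[Descent along the projected loss]\label{thm:gd}
Let $N=N(\epsilon)<\infty$ and $M^2=24\log(48N)$.
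\begin{enumerate}
\item Started within $\delta_0/M$ of $\theta^*$, Procedure~\ref{proc:gd} ends within $\epsilon$ of $\theta^*$ with probability at least $0.9$, using $O(dNM^2\log^2(1/\epsilon))$ samples.
\item Let $k\ge1$ with $\lambda_k>0$, and let $\eta\le1/2$. With $O(d^k/(\lambda_k^2\eta^2))$ samples, and time polynomial in this number, one can find a vector within $\eta$ of $\theta^*$ or $-\theta^*$ with probability at least $0.9$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:gd}. The second part is the standard moment estimator, and it supplies the warm start: take $\eta=\delta_0/M$ and run Procedure~\ref{proc:gd} from both signs. For fixed $k\ge 2$, the estimators of~\cite{DPLB} have a better dependence on $d$.

\begin{corollary}[The flattest point determines the sample complexity]\label{cor:formula}
Assume $\mathrm{LWE}(D)$ and $d>D$. Let the channel be weak at angle $K\delta_0\le1$, and let $\epsilon\le\delta_0$. If
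\[
n\le\frac{N(\epsilon)}{K^2\log^3n},
\]
then for large $n$ no efficient learner estimates $\theta^*$ to within $\epsilon$, even up to sign, with probability $1/4$. Conversely, $\widetilde O(d\,N(\epsilon))$ samples suffice from the warm start of Theorem~\ref{thm:gd}.
\end{corollary}

\begin{proof}
Let $\delta$ attain the maximum in $N(\epsilon)$, and put $\Delta=K\delta$. Since $I$ is nondecreasing,
\[
\bar L(\Delta)-\bar L(\delta)\le(\Delta^2-\delta^2)\,I(1-\delta^2)\le K^2S(\delta).
\]
So Theorem~\ref{thm:plateau} applies, and $\Delta/4\ge\epsilon$. The converse is Theorem~\ref{thm:gd}.
\end{proof}

\paragraph{Comparison with exhaustive search.}
For two directions with inner product $m$ and angle $\delta$, the squared Hellinger distance between the models is of order $2\sum_j\lambda_j^2(1-m^j)\ge\bar L(\delta)$. The standard bound for maximum likelihood over a net therefore gives angle at most $\epsilon$ once $n\gtrsim d\log n/\bar L(\epsilon)$. Statistical estimation depends on the height of the landscape at the target angle. Efficient estimation depends on its smallest slope on the way there.

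\paragraph{The low-degree threshold.}
Consider an $r$-index model with no side variable. SQ and low-degree calculations predict that the sample size needed is, up to factors that do not matter below,
\[
n_{\rm LD}=\min_{k\ge1}\ d^{k/2}/\lambda_k^2 ;
\]
see~\cite{DPLB,DLB}. We call a quantity \emph{quasi-polynomial} if it is at most $\exp(\log^{O(1)}d)$.

\begin{corollary}[Dichotomy for weak signals]\label{cor:dichotomy}
Assume subexponential LWE. Fix $r$ and $c>0$. For each $d$, let $g_d$ be an $r$-index channel with $|g_d|\le d^{-c}$ that satisfies Assumption~\ref{ass:reg} with $d$ in place of $n$. The following are equivalent:
\begin{enumerate}
\item $n_{\rm LD}$ is quasi-polynomial.
\item Circuits of quasi-polynomial size distinguish samples of $\mathsf P_W$, with $W$ uniform, from samples of $\mathsf P_0$ with constant advantage, for all large $d$.
\end{enumerate}
For $r=1$, both are equivalent to estimating $\theta^*$ up to sign, with error $1/d$ and probability $0.9$, by circuits of quasi-polynomial size.
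\end{corollary}

The proof is in Appendix~\ref{app:dich}.

\section{Examples}

We illustrate the results with binary labels, under subexponential LWE, so that $K$ is polylogarithmic.

\paragraph{A plateau at the equator.}
Fix $k\ge0$, and let $\phi$ be the $k$-th derivative of $e^{-z^2/2}$, scaled so that $\|\phi\|_\infty=1$. For a polynomially small width $w$, take
\[
f(z)=\frac1{2K}\,\phi\Big(\frac{z-1/2}{w}\Big).
\]
The convolution of $f$ with $\sN(0,\delta^2)$ is bounded by $O(K^{-1}(w/\delta)^{k+1})$. Therefore $\bar L(1)-\bar L(1/K)=O(K^{2k}w^{2k+2})$, and by Theorem~\ref{thm:plateau}, efficient recovery to within $1/4$ needs $\widetilde\Omega(w^{-2k-2})$ samples.

The exponent is correct. Integration by parts shows that the first Hermite coefficient of $f$ has order $K^{-1}w^{k+1}|h_{k+1}(1/2)|$. This is nonzero, because a monic integer polynomial cannot vanish at $1/2$. Averaging $y_ix_i$ thus succeeds with $\widetilde O(dw^{-2k-2})$ samples.

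On the other hand, $\bar L(1/8)\asymp w/K^2$, so exhaustive search needs only $\widetilde O(d/w)$ samples. Even a single bump ($k=0$) shows a quadratic gap in $1/w$.

\paragraph{A fixed link with infinitely many plateaus.}
Fix $\beta\in(0,1)$, put $w_i=2^{-i!}$, and let
\[
f(z)=c\sum_{i\ge1}w_i^\beta\sin(z/w_i),
\]
with $c>0$ such that $|f|\le1/2$. This link is $\beta$-H\"older, has information exponent one, and does not depend on $n$ or $d$.

For small $\eta>0$, take $n=\lfloor w_i^{-2+\eta}\rfloor$ and $\Delta=Kw_i\log n$. The terms before the $i$-th have Lipschitz constant $w_i^{-o(1)}$. The others become negligible after smoothing at scale $\Delta/K$. Hence $\bar L(\Delta)-\bar L(\Delta/K)\le w_i^{2-o(1)}$, while the $i$-th term gives $\bar L(\Delta)\asymp w_i^{2\beta}$.

By Theorem~\ref{thm:plateau}, every efficient learner has excess risk $\Omega(n^{-2\beta/(2-\eta)})$ along this sequence. Exhaustive search attains $O(d\log n/n)$. Plugging in the normalized average of $y_ix_i$ attains $O((d/n)^\beta)$, so the exponent is again sharp when $d=n^{o(1)}$.

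\section{Conclusion}

The projected loss was introduced to analyze gradient flow on one architecture. Under LWE and a weak-signal condition, it also constrains every efficient algorithm: its plateaus cannot be crossed, and its slope determines the cost of refining a direction. Three questions remain.

\paragraph{Strong signals.}
The simulator spreads the signal over all teeth of a comb, which is the source of condition~\eqref{eq:weak}. Some noise is necessary~\cite{SZB}. We do not know whether constant noise suffices at every angle.

\paragraph{The factor $d$.}
The two bounds in Corollary~\ref{cor:formula} differ by a factor of about $d$. We expect the upper bound to be the truth, but our simulation has to be accurate even for an observer who knows $\theta^*$.

\paragraph{Short plateaus.}
A fixed generative exponent produces a plateau that spans only a constant factor in angle. Deriving the corresponding $d^{k/2}$ bound from a worst-case assumption would need a different idea.

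\appendix

\section{Proofs of Section~\ref{sec:sim}}

Constants in this section may depend on $r$.

\subsection{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

A finite difference of order $2\ell$ annihilates polynomials of degree less than $2\ell$. Together with $\binom{2\ell}{\ell}\ge4^\ell/(2\sqrt\ell)$, this gives
\begin{equation}\label{eq:c}
c_0=1,\qquad\sum_j|c_j|\le2\sqrt\ell,\qquad\sum_jc_j\,j^{2m}=0\quad(0\le m<\ell).
\end{equation}
We suppress $u$ and $y$.

(i) The first bound follows from $|g|\le1/2$. For the second, write $g^\sharp(v)=\sum_jc_j(U_{j^2t}g(v)-g(0))$. If $\|v\|\le3\sqrt\ell$, then $e^{-\tau}v+\sqrt{1-e^{-2\tau}}Z$ has norm at most $4\sqrt\ell\le5\log n$, except with negligible probability. Now apply~\eqref{eq:weak}.

(ii) Since $\sum_{j\ne0}c_j=-1$, we have
\[
g-\bar g-g^\sharp=-\sum_{j\ne0}c_j\,(U_{j^2t}g-\bar g).
\]
The norm $\|U_\tau g-\bar g\|$ is nonincreasing in $\tau$. So the right side has norm at most $2\sqrt{\ell\sE}$.

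(iii) For real $\tau\ge0$, let $\Phi(\tau)=\EE\,U_\tau g(\mu+\omega Z)$. This is the integral of $g$ against the Gaussian with mean $e^{-\tau}\mu$ and variance $\omega^2+(1-\omega^2)(1-e^{-2\tau})$. A change of variables gives
\[
\Phi(\tau)=\int g(\mu+\omega w)\,(2\pi B)^{-r/2}\exp\Big(-\frac{\sum_i(w_i-\xi_i)^2}{2B}\Big)\,dw,
\]
where
\[
B=1+\frac{(1-\omega^2)(1-e^{-2\tau})}{\omega^2},\qquad \xi=\frac{(e^{-\tau}-1)\mu}{\omega}.
\]
Now let $\tau$ be complex with $|\tau|\le R:=\varsigma^2/400\le\omega^2/100$. Then $|B-1|\le0.03$, and
\[
\|\xi\|\le\frac{2R\cdot9\sqrt\ell}{\varsigma/2}\le\varsigma\sqrt\ell\le1 .
\]
The integrand is therefore bounded in modulus by $Ce^{-\|w\|^2/4}$. So $\Phi$ extends holomorphically to this disc, where $|\Phi|\le C$. By Cauchy's estimates, $\Phi$ differs from its Taylor polynomial of degree $\ell-1$ by at most $C2^{1-\ell}$ on $|\tau|\le R/2$.

All the nodes $j^2t$ lie in this smaller disc for large $n$. Indeed, $t\le K^{-2}$ and $R/2=1/(800D\ell^2)$, and $K^2=D\log^{10}n\ge800D\ell^4$. By~\eqref{eq:c}, the Taylor polynomial contributes zero to $\sum_jc_j\Phi(j^2t)$. We conclude that
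\[
|\EE\, g^\sharp(\mu+\omega Z)|=\Big|\sum_jc_j\Phi(j^2t)\Big|\le4C\sqrt\ell\,2^{-\ell},
\]
which is negligible. \qed

\subsection{Proof of Proposition~\ref{prop:sim}}\label{app:sim}

The conditioning on $P$ is the event $\|G\|_{\rm op}\le\sqrt\ell/2$, which fails with negligible probability. On this event, the singular values of $P$ lie in $[p/2,3p/2]$.

\paragraph{The label density is valid.}
The points of a coset of $P\ZZ^r$ are $p/2$-separated. So at most $C(\sqrt\ell/p)^r=C(\ell\sqrt D)^r$ of them lie in the ball of radius $3\sqrt\ell$. Outside this ball, $\chi(v)+\|\nabla\chi(v)\|\le Ce^{-c\|v\|^2}$, and the sum of these values over the coset is negligible. Lemma~\ref{lem:filter}(i) now gives, uniformly,
\[
|\Gamma_P|\le C\sqrt\ell\,\big(\ell\sqrt D/K\big)^r+n^{-\omega(1)}=o(1).
\]
Both $\bar g$ and $g^\sharp$ integrate to zero against $\nu$, and $|\bar g|\le1/2$. So the last step of the procedure specifies a probability density bounded by $2$, which can be sampled by rejection. All sums can be truncated to polynomially many terms, so the procedure is efficient.

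The operator $U_\tau$ preserves H\"older bounds. The same count therefore shows that $\Gamma_P$ is H\"older continuous in $v$, with constant $n^{O(1)}$ and a fixed exponent.

\paragraph{Proof of (iii).}
The bounds above give $|\chi g^\sharp|=o(1)$, so $|\tilde g|\le2/3$. Since $1-\chi$ is negligible on $\{\|v\|\le\sqrt\ell\}$, the norm $\|(1-\chi)g^\sharp\|$ is negligible. The claim follows from Lemma~\ref{lem:filter}(ii).

\paragraph{The input is Gaussian and independent of the period.}
For both kinds of source, $A_1,\dots,A_D$ are independent and uniform. Put $V=\sqrt DP$. Given $P$, the vectors $x_i$ are independent, with density $\gamma_r(w)/\Sigma(w)$, where
\[
\Sigma(w)=|\det V|\sum_{j\in\ZZ^r}\gamma_r(w+Vj)=\sum_{j\in\ZZ^r}e^{-2\pi^2\|V^{-\top}j\|^2}\,e^{2\pi\mathrm i\ip{j,V^{-1}w}}
\]
by Poisson summation. Since $\|V\|_{\rm op}\le3/(2\sqrt\ell)$, we have $\Sigma=1+O(e^{-\ell})$. Up to negligible total variation, $x$ is therefore standard Gaussian and independent of $P$.

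\paragraph{Proof of (ii).}
On LWE input, the first step of the procedure gives
\[
b\equiv\sum_i\bs_iA_i+e'\pmod{\ZZ^r},\qquad\|e'\|_\infty\le\frac{D^2+D+1}q,
\]
except with negligible probability. Put $v=W_\bs^\top x$. By construction, $v\in P(\sum_i\bs_iA_i+\ZZ^r)$. Since $\Gamma_P$ is periodic with respect to $P\ZZ^r$,
\[
\Gamma_P(u,Pb,y)=\Gamma_P(u,v+Pe',y).
\]
If $q$ is a large enough power of $n$, H\"older continuity lets us replace $e'$ by zero at a cost of $n^{-6}$ in total variation. The law of the label then depends only on $(u,x,P)$. By the previous paragraph, we may take these three to be independent, with $x\sim\gamma_d$.

Given $(u,x)$, the label now has density $1+\bar g+\EE_P\Gamma_P(u,v,y)$. The term $j=0$ of the comb sum equals $\chi(v)g^\sharp(u,v,y)$, whatever $P$ is. It remains to show that the other terms have negligible total expectation. We may assume $\|v\|\le\sqrt\ell$, since this fails with negligible probability.

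If $\|j\|>8\sqrt\ell/p$, then $\|v+Pj\|\ge3\sqrt\ell$, and these terms have a negligible sum. There are polynomially many other $j\ne0$. For each of them we may drop the conditioning on $P$, at a negligible cost. Then
\[
v+Pj\sim\sN(m,\kappa^2I_r),\qquad m=v+pj,\qquad\|m\|\le9\sqrt\ell,\qquad\kappa=\varsigma\|j\|\ge\varsigma .
\]
We have $\chi(w)=\int_{\|w'\|\le2\sqrt\ell}\gamma_r(w-w')\,dw'$. The product of $\chi$ and the density of $\sN(m,\kappa^2I_r)$ is thus a positive mixture, of total mass at most one, of the Gaussians
\[
\sN\Big(\frac{m+\kappa^2w'}{1+\kappa^2},\ \frac{\kappa^2}{1+\kappa^2}I_r\Big),\qquad\|w'\|\le2\sqrt\ell .
\]
Their means have norm at most $9\sqrt\ell$, and their standard deviations lie in $[\varsigma/2,1]$. By Lemma~\ref{lem:filter}(iii), the expectation of $\chi(v+Pj)g^\sharp(u,v+Pj,y)$ is negligible.

\paragraph{Proof of (i).}
On uniform input, $b$ is uniform and independent of $(u,x,P)$. Hence
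\[
\EE_b\,\Gamma_P(u,Pb,y)=\frac1{|\det P|}\int\chi(w)\,g^\sharp(u,w,y)\,dw=\frac1{|\det P|}\int_{\|w'\|\le2\sqrt\ell}\EE\,g^\sharp(u,w'+Z,y)\,dw'.
\]
This is negligible by Lemma~\ref{lem:filter}(iii) with $\omega=1$. So the label has density $1+\bar g(u,y)$, up to a negligible error. \qed

\section{Proofs of Section~\ref{sec:alg}}

\subsection{Proof of Theorem~\ref{thm:gd}}\label{app:gd}

\paragraph{Descent.}
There are $T\le1+\log_2(\delta_0/\epsilon)$ stages. Take $n'=\lceil720\,TdM^2N\rceil$. Suppose that a stage starts with $\|\theta-\theta^*\|\le\eta:=\delta/M$. We show that it ends with error at most $\eta/2$, except with probability $1/(10T)$. The first part then follows by induction.

Put $m=\ip{\theta,\theta^*}$, so that $1-m\le\eta^2/2$. Gaussian integration by parts gives
\[
\EE\big[h_i(\ip{\theta,x})\,h_j(\ip{\theta^*,x})\,\Pi_\theta x\big]=\mathbf 1_{\{i=j-1\}}\sqrt j\,m^{j-1}\,\Pi_\theta\theta^* .
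\]
Also, $1+g\le2$, and $\Pi_\theta x$ is independent of $\ip{\theta,x}$. Therefore
\[
\EE G=I(\rho m)\,\Pi_\theta\theta^*,\qquad\EE\|G-\EE G\|^2\le\frac{2d\,I(\rho^2)}{n'} .
\]
The vector $\theta+G/I(\rho)$ has norm at least one. Normalizing it is thus the projection onto the unit ball, which does not increase its distance to $\theta^*=m\theta+\Pi_\theta\theta^*$. The new error is at most
\begin{equation}\label{eq:step}
(1-m)+\Big(1-\frac{I(\rho m)}{I(\rho)}\Big)\eta+\frac{\|G-\EE G\|}{I(\rho)} .
\end{equation}
The first term is at most $\eta/6$.

For the second term, put $J=M^2/(6\delta^2)$. For $j\le J$ we have $1-m^{j-1}\le J\eta^2/2=1/12$. For $j>J$ we have
\[
j\delta^2\rho^{j-1}\le2j\delta^2e^{-j\delta^2/2}\le4e^{-M^2/24}=\frac1{12N}.
\]
Since $\sum_j\lambda_j^2\le1$ and $\delta^2I(\rho)\ge\delta^2I(\rho^2)=S(\delta)\ge1/N$, the terms with $j>J$ make up at most $1/12$ of $I(\rho)$. Hence $1-I(\rho m)/I(\rho)\le1/6$.

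The third term has second moment at most $2d/(n'I(\rho^2))\le2d\delta^2N/n'$. By Markov's inequality, it exceeds $\eta/6$ with probability at most $72dM^2N/n'\le1/(10T)$. Outside this event, \eqref{eq:step} is at most $\eta/2$.

\paragraph{Initialization.}
Let $H_k(x)$ be the symmetric Hermite tensor, normalized so that $\ip{H_k(x),\theta^{\otimes k}}=h_k(\ip{\theta,x})$ for unit vectors $\theta$. Then $\EE\|H_k(x)\|_F^2=\binom{d+k-1}k\le d^k$. Let $\hat A$ be the average of $\alpha_k(y_i)H_k(x_i)$ over $n_0$ samples. We have
\[
\EE\hat A=\lambda_k^2(\theta^*)^{\otimes k},\qquad\EE\|\hat A-\EE\hat A\|_F^2\le2\lambda_k^2d^k/n_0 .
\]
For $n_0\ge80d^k/(\lambda_k^2\eta^2)$, the error is at most $\lambda_k^2\eta/2$ with probability $0.9$.

On this event, flatten $\hat A$ into a $d\times d^{k-1}$ matrix. Its top singular value is at least $3\lambda_k^2/4$. Its top left singular vector therefore has a component of norm at most $2\eta/3$ orthogonal to $\theta^*$, and so it is within $\eta$ of $\pm\theta^*$. \qed

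\subsection{Proof of Corollary~\ref{cor:dichotomy}}\label{app:dich}

Suppose that $n_{\rm LD}$ is quasi-polynomial. Then there is a polylogarithmic $k$ for which $1/\lambda_k^2$ is quasi-polynomial. There are at most $(k+1)^r$ Hermite polynomials of degree $k$ in $r$ variables, so one of them has a coefficient $\alpha(y)$ with $\|\alpha\|_\nu^2\ge\lambda_k^2/(k+1)^r$.

The tensor $\alpha(y)H_k(x)$ has mean zero under $\mathsf P_0$. Under $\mathsf P_W$, its mean has Frobenius norm at least $\|\alpha\|_\nu^2$. Under both laws, its second moment is at most $2d^k\|\alpha\|_\nu^2$. Thresholding the norm of its empirical mean is thus a test of quasi-polynomial size. For $r=1$, the second part of Theorem~\ref{thm:gd} with $\eta=1/d$ gives the estimator.

Now suppose that $n_{\rm LD}$ is not quasi-polynomial, and consider circuits of size at most $n=\lceil\exp(\log^Bd)\rceil$, where $B\ge1$. Under subexponential LWE, the numbers $D$, $K$ and $k_0=\lceil2K^2\log n\rceil$ are polylogarithmic in $d$. So for large $d$ we have $d>rD$ and $2|g_d|\le K^{-r}$.

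For infinitely many $d$ we have $n_{\rm LD}>n^3d^{k_0/2}$, and then $\lambda_k^2\le n^{-3}$ for all $1\le k\le k_0$. For such $d$, when large,
\[
\sE\le k_0n^{-3}+e^{-k_0/K^2}\le\frac1{n\log^3n}.
\]
Theorem~\ref{thm:lift} rules out the test. For $r=1$, Theorem~\ref{thm:plateau} with $\Delta=1$ rules out the estimator. \qed

\end{document}
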